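\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\nin}{n_{\mathrm{in}}}
\newcommand{\nout}{n_{\mathrm{out}}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\lf}{lf}

\title{Pebble games with partial computations:\\ a $\ln M$ approximation threshold for single-level DAGs}
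\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pebble game with partial computations measures the traffic between a cache of $M$ words and the main memory when results can be accumulated one operand at a time. Sobczyk proved that computing its optimal cost is NP-hard for single-level directed acyclic graphs (DAGs) and $M=2$. We determine, asymptotically in $M$, how well single-level DAGs can be approximated. For every sufficiently large fixed $M$, it is NP-hard to approximate the optimal cost within a factor of $\ln M-O(\ln\ln M)$. This remains true if the algorithm may use a cache of any fixed size $M'\ge M$, while the optimum uses only $M$ words. The bound is tight up to the lower-order term: for every fixed $M\ge2$, a polynomial-time greedy algorithm achieves the ratio $\ln M+3$. We also show that, unless $\mathrm{P}=\mathrm{NP}$, no fixed $M\ge 2$ admits a polynomial-time approximation scheme.
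\end{abstract}

\section{Introduction}

The running time of many programs is governed by the number of words that travel between a small cache and a large main memory. The Red-Blue Pebble Game of Hong and Kung \cite{hongkung} and the I/O model of Aggarwal and Vitter \cite{aggarwalvitter} are the standard ways to count these transfers. In the pebble game, a computation is a directed acyclic graph (DAG), and an operation can be executed only when all of its operands are in the cache, which holds $M$ words.

Sobczyk \cite{sobczyk} introduced a variant with \emph{partial computations}, where operands are accumulated into a result one by one and unfinished results may be written back to memory. This game is already interesting for \emph{single-level} DAGs, in which every edge leads from an input to an output. Such a DAG describes the accesses to the two vectors in a sparse product $y\gets y+Ax$. The main theorem of \cite{sobczyk} states that deciding whether a given cost can be achieved is NP-complete, even for single-level DAGs and $M=2$. The same work gives a $\tfrac{21}{8}$-approximation for that case.

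These results concern a cache of two words, and the hardness concerns exact solutions. They leave open whether single-level DAGs admit a constant approximation ratio that is independent of the cache size, possibly with the help of some additional cache. We show that they do not, unless $\mathrm{P}=\mathrm{NP}$, and we identify the best ratio up to a lower-order term.

\paragraph{Contributions.}
All three results concern single-level DAGs and a fixed cache size.
\begin{enumerate}[(i)]
\item For every sufficiently large $M$, approximating the optimal cost within $\ln M-O(\ln\ln M)$ is NP-hard. This holds even if the algorithm is given an arbitrarily larger cache of fixed size (Theorem~\ref{thm:main}). This is our main result.
\item For every $M\ge2$, approximating the optimal cost within some factor $1+\Omega(1/M)$ is NP-hard, even when all degrees are $O(M)$ (Theorem~\ref{thm:apx}). This covers the small caches that (i) omits, including the case $M=2$ of \cite{sobczyk}.
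\item For every $M\ge2$, there is a polynomial-time $(\ln M+3)$-approximation (Proposition~\ref{prop:greedy}). Thus, if $\mathrm{P}\ne\mathrm{NP}$, the approximation threshold is $(1\pm o(1))\ln M$.
\end{enumerate}

\paragraph{Prior work.}
Hardness results for the original game and several of its variants appear in \cite{bohnlein,demaineliu,pappwattenhofer}. The closest successor of \cite{sobczyk} is the work of Papp, Sobczyk and Yzelman \cite{papp}. They define a slightly different game with partial computations, and prove that on general $n$-node DAGs its optimum is NP-hard to approximate within $n^{1-\varepsilon}$. That result does not apply to single-level DAGs with a fixed cache. Theorem~\ref{thm:main} holds in their game as well.

Single-level pebbling is closely related to scheduling page fetches for database joins \cite{merrett}. Cai, Chakaravarthy, Kaushik and Naughton \cite{cai} proved that a two-pebble game for joins is MAX-SNP-complete, and the case $M=2$ of Theorem~\ref{thm:apx} is an analogue of their result. Goldschmidt, Hochbaum, Hurkens and Yu \cite{goldschmidt} studied the covering of edges by vertex sets of bounded size as a special case of Set Cover. Our algorithm takes the same view and uses the classical greedy analysis \cite{chvatal}. We know of no earlier inapproximability factor for single-level pebbling that grows with $M$.

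The lower bound builds on the hardness proofs for Set Cover by Lund and Yannakakis \cite{lund} and Feige \cite{feige}. It has the same form as Trevisan's bound for sets of bounded size \cite{trevisan}. Our starting problem combines the symmetric coloring game of Feige, Halld\'orsson, Kortsarz and Srinivasan \cite{fhks} with the list-agreement form of soundness used in \cite{feige,moshkovitz}. Using finite groups to remove short cycles from a system of overlapping sets is an idea developed by Otto \cite{otto}. Our groups are quotients of graph products \cite{green}, obtained from a Magnus-type expansion \cite{magnus}, and we prove the properties that we need.

\section{Pebble game and hardness}\label{sec:hardness}

A single-level DAG consists of inputs, outputs, and edges from inputs to outputs. We assume that it has no isolated nodes.

\paragraph{Game rules.}
We use the game of \cite{sobczyk}, whose moves are listed in Table~\ref{table:rules}. A pebble marks a word in the cache, and a yellow pebble marks a word that has been modified. There are no pebbles at the start, and never more than $M$. The game is over when no edges remain and no output has a pebble. We write $\OPT_M(G)$ for the least total cost on a DAG $G$.

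\begin{table}[htb]
\centering
\caption{The moves of the game on a single-level DAG.}\label{table:rules}
\begin{tabular}{lcl}
\hline
Move & Cost & Effect\\\hline
LOAD & 1 & Put a red pebble on an unpebbled node.\\
REMOVE & 0 & Take a red pebble away.\\
COMPUTE & 0 & Delete an edge whose ends are both pebbled, and make its output yellow.\\
STORE & 1 & Turn a yellow pebble red.\\\hline
\end{tabular}
\end{table}

It is convenient to forget the colors. A \emph{schedule} is a sequence of insertions and evictions of single nodes. It begins and ends with an empty cache, never holds more than $M$ nodes, and \emph{serves} every edge, meaning that both ends of the edge are in the cache at some moment. A \emph{stay} of a node is the interval between an insertion of that node and its next eviction. Each stay of an input costs one, and each stay of an output costs two.

\begin{proposition}\label{prop:schedule}
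For a single-level DAG $G$, the least cost of a schedule equals $\OPT_M(G)$.
\end{proposition}
\begin{proof}
Given a schedule, delete each edge when it is first served, and store each yellow output just before its eviction. This is a pebbling strategy of no larger cost. Conversely, take a strategy and discard every stay during which no edge at the node is deleted. Each remaining stay starts with a LOAD, and each remaining stay of an output also contains a STORE.
\end{proof}

\paragraph*{Hardness.}
We can now state the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $M_0$ such that the following holds for all fixed integers $M'\ge M\ge M_0$. Given a single-level DAG $G$ and an integer $k$, it is NP-hard to distinguish between
\[
\OPT_M(G)\le k\qquad\text{and}\qquad \OPT_{M'}(G)>(\ln M-C\ln\ln M)\,k .
\]
\end{theorem}

A reduction to Set Cover decides which sets are available, whereas a schedule can load any nodes it likes. We will build a DAG from overlapping \emph{blocks}, each of which fits in the cache, and we must show that nothing is gained by loading fragments of blocks or by mixing many of them. We need three lemmas. The first provides the hard problem. The second provides a gadget that is expensive to cover even with fragments. The third provides a way of overlapping the blocks in which mixing does not help.

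We use the following standard fact twice. If $|\Omega|$ is of the form $2^a5^b$, then for every $t\ge2$ there is an indexed family of $(t|\Omega|)^{O(1)}$ maps $[t]\to\Omega$ that is \emph{pairwise independent}: the values of a random member at two distinct points are independent and uniform. The size of the family is again of the form $2^{a'}5^{b'}$. To obtain it, take pairs of affine maps over sufficiently large fields of characteristic $2$ and $5$, and compose them with additive surjections onto $\Z_2^a$ and $\Z_5^b$.

A \emph{constraint system} of arity $D$ has a set $U$ of variables, an alphabet $\Sigma$, and a collection of \emph{tests}. A test $w$ is a $D$-tuple of distinct variables, with a surjection $\pi_{w,u}:\Sigma\to[L]$, called a projection, for each $u\in w$. The tests are divided into $\chi$ \emph{classes}, and the tests of each class partition $U$. A labeling $U\to\Sigma$ \emph{satisfies} $w$ if the $D$ labels in $w$ have the same projection. If every variable is given a list of labels, then $w$ has a \emph{collision} if two different variables of $w$ have listed labels with the same projection.

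\begin{lemma}\label{lem:csp}
For all fixed $D\ge2$ and $0<\delta<1$ there are $|\Sigma|,L,\chi\le(D/\delta)^{O(1)}$, with $\chi$ of the form $2^a5^b$, for which it is NP-hard to distinguish the following constraint systems of arity $D$.
\begin{description}
\item[Yes:] There is a map $\kappa:U\times\Sigma\to\Z_{|\Sigma|}$ such that each of its $|\Sigma|$ level sets is the graph of a labeling that satisfies all tests.
\item[No:] For every $r$ and all lists of size at most $r$, at most a $\delta r^2$ fraction of the tests have a collision.
\end{description}
\end{lemma}
\begin{proof}
For some $\varepsilon_0>0$, it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs in which every $3$-coloring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic \cite{fhks}. Take such a graph with vertex set $V$. Replace each edge by two opposite arcs, and split the arcs into five permutations of $V$, using K\H{o}nig's edge-coloring theorem.

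Consider the following two-prover game. The first prover receives a random arc and answers with distinct colors for its two ends. The second receives a random end of that arc and answers with a color. They win if their answers agree. For graphs of the second kind, the value is at most $1-\varepsilon_0/2$. By the parallel repetition theorem \cite{raz}, the $R$-fold repetition then has value at most $2^{-cR}$, for an absolute constant $c>0$. Choose $R=O(\log(D/\delta))$ with $D^22^{-cR}\le\delta$.

Let $U_0$ be the set of $R$-tuples of arcs, and let $\Omega=\Z_2^R\times\Z_5^R$. For $v\in V^R$ and $\omega=(b,s)\in\Omega$, define $u(v,\omega)\in U_0$ as follows. Its $i$-th entry is the arc of permutation $s_i$ that leaves $v_i$ if $b_i=0$, and the one that enters $v_i$ if $b_i=1$. For fixed $b$, the map $(v,s)\mapsto u(v,(b,s))$ is a bijection onto $U_0$.

Put $U=U_0\times[D]$. Let $\Sigma$ be the set of $6^R$ answers of the first prover, and let $L=3^R$. There is one class for each member $\psi$ of a pairwise independent family of maps $[D]\to\Omega$. For every $v\in V^R$ and $s\in\Z_5^R$, this class contains the test with variables
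\[
\bigl(u(v,\psi(d)+(0,s)),\,d\bigr),\qquad d\in[D],
\]
whose projections read off the colors of $v$. Each class partitions $U$.

Given a proper $3$-coloring, permute its colors separately in each of the $R$ coordinates. This gives $6^R$ satisfying labelings, and every variable receives every label exactly once. Hence $\kappa$ exists.

For a graph of the second kind, fix lists of size at most $r$ and two positions $d\ne d'$. In a random test, these positions hold $(u(v,\omega),d)$ and $(u(v,\omega'),d')$, where $v,\omega,\omega'$ are independent and uniform. On question $u$, let the first prover answer with a random label from the list of $(u,d)$. On question $v$, let the second prover draw $\omega'$ and answer with the projection of a random label from the list of $(u(v,\omega'),d')$. They answer arbitrarily if the list is empty. If the two lists collide, the provers win with probability at least $r^{-2}$. So these positions collide with probability at most $r^22^{-cR}$, and we sum over all pairs of positions.
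\end{proof}

From now on $K$ is a sufficiently large integer, which will be close to $\ln M$. We set
\[
q=K^2,\qquad \eta=K^{-5},\qquad \varphi(\alpha,\beta)=3\eta(\alpha+\beta)+\alpha\beta/\eta .
\]
The next lemma is a two-sided version of Feige's partition systems \cite{feige} that also accounts for arbitrary rectangles. A \emph{rectangle} in $\cA\times\cB$ is a set $A\times B$ with $A\subseteq\cA$ and $B\subseteq\cB$. Its \emph{densities} are $|A|/|\cA|$ and $|B|/|\cB|$.

\begin{lemma}\label{lem:words}
Let $L\le e^{K/2}$. There are indexed families $\cA$ and $\cB$ of words in $\Z_q^L$, with $|\cA|=\lceil e^K\rceil K^{14}$ and $|\cB|=K^{20}|\cA|$, that have the following property. Let $a^*,b^*\in\Z_q^L$, and for each $a\in\cA$ let $\Lambda_a\subseteq\{\lambda:a(\lambda)=a^*(\lambda)\}$. Suppose that rectangles with densities $(\alpha_i,\beta_i)$ cover all pairs $(a,b)$ such that $b(\lambda)\ne b^*(\lambda)$ for every $\lambda\in\Lambda_a$. Then
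\[
1-\eta\ \le\ \frac{\avg_{a\in\cA}|\Lambda_a|}{(q-1)K}+\sum_i\varphi(\alpha_i,\beta_i).
\]
\end{lemma}
\begin{proof}
Write $n=|\cA|$ and $d_0=(q-1)K$. A \emph{partial word} is a map $\tau:\Lambda\to\Z_q$ with $\Lambda\subseteq[L]$ and $|\Lambda|\le d_0$. There are at most $(Lq+1)^{d_0}\le e^{K^4}$ partial words. Define
\[
f_\tau(b)=(1-1/q)^{-|\Lambda|}\cdot\mathbf 1\bigl[b(\lambda)\ne\tau(\lambda)\text{ for all }\lambda\in\Lambda\bigr].
\]
Let $\Ex$ denote expectation over a uniform $b\in\Z_q^L$. Then $\Ex f_\tau=1$ and $0\le f_\tau\le e^K$. For $1\le s\le n$, put $\theta_s=\eta n+s/\eta$, so that $\theta_s\le2n/\eta$.

Choose all words of $\cA$ and $\cB$ independently and uniformly. With positive probability, the following three statements hold.
\begin{enumerate}[(a)]
\item For every partial word $\tau$, at most $K^4$ members of $\cA$ agree with $\tau$ in $q$ or more places.
\item For every partial word $\tau$, we have $|\avg_{\cB}f_\tau-1|\le\eta$.
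\item For every sum $f=f_{\tau_1}+\dots+f_{\tau_s}$ with $1\le s\le n$, we have $\avg_{\cB}\min(f,\theta_s)\ge\Ex\min(f,\theta_s)-\eta s$.
\end{enumerate}
Indeed, one word agrees with $\tau$ in at least $q$ places with probability at most $\binom{d_0}{q}q^{-q}\le(e/K)^q\le e^{-2}/n$. So (a) fails for a given $\tau$ with probability at most $e^{-2K^4}$. By Chernoff's bounds, (b) fails for a given $\tau$ with probability at most $2\exp(-\eta^2|\cB|e^{-K}/3)\le2e^{-K^{24}/3}$. The variable $\min(f,\theta_s)$ lies in $[0,\theta_s]$ and has mean at most $s$. So (c) fails for a given sum with probability at most $\exp(-|\cB|\eta^2s/(2\theta_s))\le e^{-K^5s/4}$, while there are at most $e^{K^4s}$ such sums. A union bound applies.

Now let $\cA_0=\{a:|\Lambda_a|\le d_0\}$. For $a\in\cA_0$, let $f_a=f_\tau$, where $\tau$ is the restriction of $b^*$ to $\Lambda_a$. Give the pair $(a,b)$ the weight $f_a(b)/(n|\cB|)$ if $a\in\cA_0$, and weight zero otherwise. All pairs of positive weight are covered by the rectangles. By (b) and Markov's inequality, the total weight is at least $1-\eta-\avg_a|\Lambda_a|/d_0$. It remains to show that a rectangle $A\times B$ with densities $(\alpha,\beta)$ has weight at most $\varphi(\alpha,\beta)$.

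We may assume that $\emptyset\ne A\subseteq\cA_0$. Put $s=|A|$ and $f=\sum_{a\in A}f_a$. We have
\[
\Ex[f_af_{a'}]=(1-1/q)^{-|\Lambda_a\cap\Lambda_{a'}|}.
\]
This is at most $e^K$, and it is at most $3$ if $|\Lambda_a\cap\Lambda_{a'}|<q$. The word $a'$ agrees with $a^*$ on $\Lambda_a\cap\Lambda_{a'}$. By (a), applied to the restriction of $a^*$ to $\Lambda_a$, at most $K^4$ choices of $a'$ give an intersection of size $q$ or more. Therefore
\[
\Ex f^2\le3s^2+sK^4e^K\le3s^2+\eta^2ns\le3\eta s\theta_s .
\]
Since $(x-\theta)_+\le x^2/(4\theta)$, we get $\Ex\min(f,\theta_s)\ge s-\eta s$. Statements (b) and (c) now give
\[
\avg_{\cB}(f-\theta_s)_+\le(1+\eta)s-(1-2\eta)s=3\eta s.
\]
The weight of $A\times B$ is thus at most $(\theta_s\beta+3\eta s)/n=\eta\beta+\alpha\beta/\eta+3\eta\alpha\le\varphi(\alpha,\beta)$.
\end{proof}

We next describe how the blocks will overlap. Choose $t$ with $K^{16}\le t\le2K^{16}$ such that $t-1$ is a power of two. Let $\cL$ be the incidence graph of the projective plane of order $t-1$, with sides $I,J$ and edge set $E$. It is $t$-regular, has $h=t^2-t+1$ vertices on each side, and has no cycle of length less than six. Its biadjacency matrix has singular values $t$ (once) and $\sqrt{t-1}$. We call the vertices of $\cL$ \emph{types} and its edges \emph{directions}. The set of directions at a type $c$ is denoted by $E_c$.

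Let $p$ be a prime. Consider the $\F_p$-algebra with generators $\xi_e$, $e\in E$, and relations
\[
\xi_e^2=0,\qquad \xi_e\xi_{e'}=\xi_{e'}\xi_e\quad\text{whenever $e$ and $e'$ share an endpoint.}
\]
A sequence of directions is \emph{reduced} if between any two occurrences of the same direction $e$ there is a direction disjoint from $e$. Two sequences are \emph{equivalent} if one arises from the other by repeatedly swapping consecutive directions that share an endpoint. The relations identify equivalent monomials and annihilate exactly the non-reduced ones. Hence the classes of reduced sequences form a basis of the algebra.

Let $\tG$ be the multiplicative group generated by the elements $1+z\xi_e$, where $z\in\F_p$ and $e\in E$. Note that $(1+z\xi_e)(1+z'\xi_e)=1+(z+z')\xi_e$. By merging factors, any product of generators can be rewritten, without becoming longer, so that all coefficients are nonzero and the directions form a reduced sequence. The term of highest degree in such a product is a nonzero multiple of the corresponding monomial. Thus every element of $\tG$ determines its reduced sequence up to equivalence.

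Given an integer $N\ge1$, let $\Gamma$ be the image of $\tG$ when all monomials of degree greater than $tN$ are set to zero. Then $|\Gamma|\le p^{(|E|+1)^{tN}}$, and the same observation about the highest term shows that
\begin{equation}\label{eq:injective}
\text{a product of at most $tN$ generators that equals $1$ in $\Gamma$ also equals $1$ in $\tG$.}
\end{equation}
For $g\in\Gamma$, let $g_e$ be the coefficient of $\xi_e$ in $g$. The map $g\mapsto(g_e)_{e\in E}$ is a homomorphism onto $\F_p^E$.

Let $\Gamma_e=\{1+z\xi_e:z\in\F_p\}$, and let $\Gamma_c=\prod_{e\in E_c}\Gamma_e\cong\F_p^t$. A coset $g\Gamma_c$ is a \emph{cluster} of type $c$, and a coset $g\Gamma_e$ is a \emph{fiber} of direction $e$. If $e=cc'$, then the fiber $g\Gamma_e$ \emph{joins} the clusters $g\Gamma_c$ and $g\Gamma_{c'}$. We use the same terms in $\tG$.

\begin{lemma}\label{lem:gates}
Let $\cC$ be a set of at most $N$ clusters of $\Gamma$. Each $Q\in\cC$ can be assigned an element $g(Q)\in Q$, called its gate, and at most one exceptional fiber, which lies in $Q$ and contains $g(Q)$, so that the following holds. If a fiber $F$ joins $Q,Q'\in\cC$ and is exceptional for neither of them, then $g(Q)=g(Q')\in F$.
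\end{lemma}
\begin{proof}
We first make such an assignment for all clusters of $\tG$. For $g\in\tG$, let $\last(g)$ be the set of directions that end some reduced sequence of $g$. Any two directions in $\last(g)$ share an endpoint, because their final occurrences can be swapped past each other.

A cluster of type $c$ contains an element $g$ with $\last(g)\cap E_c=\emptyset$: take one with a shortest reduced sequence. Appending distinct directions of $E_c$ to this sequence keeps it reduced. So every other element $g'$ of the cluster has $\last(g')\cap E_c\ne\emptyset$. We take $g$ as the gate. In the same way, a fiber of direction $e$ contains exactly one element $g$ with $e\notin\last(g)$.

Consider a fiber of direction $e=cc'$ and this element $g$. If $g$ were the gate of neither of the two clusters, then $\last(g)$ would contain a direction at $c$ and a direction at $c'$, both different from $e$. They would form a triangle with $e$. Hence $g$ is the gate of at least one of the clusters. If it is the gate of exactly one, declare the fiber exceptional for that cluster.

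Suppose that a cluster of type $c$ with gate $g$ has two exceptional fibers. Both contain $g$, so they have different directions $cc'$ and $cc''$. Then $\last(g)$ contains a direction at $c'$ and a direction at $c''$, neither of which is incident with $c$. These two directions share an endpoint, which closes a cycle of length four in $\cL$. This is impossible, and the assignment for $\tG$ is complete.

Return to $\Gamma$. By treating components separately, we may assume that $\cC$ is connected through fibers. Choose a rooted spanning tree and lift it to $\tG$ as follows. Lift the root to any cluster above it. A lifted cluster $\widetilde Q$ maps bijectively onto $Q$, so each fiber in $Q$ has a unique lift in $\widetilde Q$, and this determines the lifts of the children of $Q$. A path in the tree has at most $N$ clusters. Therefore any two elements of lifted clusters differ by a product of at most $tN$ generators.

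Let $F$ be any fiber that joins $Q,Q'\in\cC$, and let $\widetilde F$ be its lift in $\widetilde Q$. Take $g\in\widetilde F$, and take $g'\in\widetilde Q'$ with the same image in $\Gamma$. By \eqref{eq:injective} we have $g=g'$, so $\widetilde F$ joins $\widetilde Q$ and $\widetilde Q'$. The images of the gates and of the exceptional fibers of the lifted clusters therefore have the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a constraint system from Lemma~\ref{lem:csp} with $D=q^2$ and $\delta=K^{-31}$. Then $|\Sigma|,L,\chi\le K^{O(1)}$. Identify the $D$ positions of a test with $\Z_q^2$, and write $(\row(w,u),\col(w,u))$ for the position of $u$ in $w$. Take $\cA$ and $\cB$ from Lemma~\ref{lem:words}, and put $\mu=2K^{21}$, so that $\mu|\cA|=2K|\cB|$. For each type $c$, let $\Phi_c$ be a pairwise independent family of maps $E_c\to[\chi]$. We take all these families to be copies of one family $\Phi$, of size $K^{O(1)}$.

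Let $S=U\times\Sigma$. Choose a prime $p$ with $|S|\le p\le2|S|$, and regard $S$ as a subset of $\F_p$. Construct $\Gamma$ with $N=(K+1)M'$.

\medskip\noindent\emph{Step 1: the DAG.}
For a class $j$ and a pair $(u,s)\in S$, let $w$ be the test of class $j$ that contains $u$, and let $\lambda=\pi_{w,u}(s)$. For $a\in\cA$ and $b\in\cB$, define
\[
\mathrm{in}_{j,a}(u,s)=\bigl(w,\ \row(w,u)-a(\lambda)\bigr),\qquad
\mathrm{out}_{j,b}(u,s)=\bigl(w,\ \col(w,u)-b(\lambda)\bigr).
\]
A \emph{block} is an element $g\in\Gamma$ with $g_e\in S$ for all $e\in E$. Its node set $V(g)$ consists of
\begin{align*}
\text{the inputs}\quad&\bigl(c,\ g\Gamma_c,\ \sigma,\ i,\ a,\ (\mathrm{in}_{\sigma(e),a}(g_e))_{e\in E_c}\bigr),
&&c\in I,\ \sigma\in\Phi_c,\ i\in[\mu],\ a\in\cA,\\
\text{the outputs}\quad&\bigl(c,\ g\Gamma_c,\ \sigma,\ b,\ (\mathrm{out}_{\sigma(e),b}(g_e))_{e\in E_c}\bigr),
&&c\in J,\ \sigma\in\Phi_c,\ b\in\cB .
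\end{align*}
The nodes of $G$ are all these tuples. Equal tuples from different blocks are the same node. Every node has a type $c$, a cluster, and an \emph{$e$-entry} for each $e\in E_c$. Every block has $\nout=h|\Phi||\cB|$ outputs and $\nin=2K\nout$ inputs.

A \emph{gadget} is a pair $\ell=(F,w)$, where $F$ is a fiber that contains a block and $w$ is a test. Let $F$ have direction $e=cc'$, with $c\in I$ and $c'\in J$. Let $X_\ell$ be the set of inputs of type $c$ that belong to some block of $F$ and whose $e$-entry has the form $(w,z)$. Define the set $Y_\ell$ of outputs of type $c'$ in the same way. The edges of $G$ are all pairs in $X_\ell\times Y_\ell$, over all gadgets $\ell$.

We record the structure of such a gadget, where $w$ has class $j$. The map $g\mapsto g_e$ is a bijection from the blocks of $F$ onto $S$, and the other coordinates $g_{e'}$ are constant on $F$. Hence $X_\ell$ is indexed by the tuples $(\sigma,i,z,a)$ with $\sigma(e)=j$ and $z\in\Z_q$. Likewise, $Y_\ell$ is indexed by the tuples $(\sigma',z',b)$ with $\sigma'(e)=j$. All these tuples occur, because the projections are surjective.

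A block $g\in F$ with $g_e=(u,s)$ contains nodes of $\ell$ only if $u\in w$. In that case we say that $g$ \emph{meets} $\ell$. With $\lambda=\pi_{w,u}(s)$, it then contains exactly the inputs and the outputs of $\ell$ that satisfy, respectively,
\begin{equation}\label{eq:member}
a(\lambda)+z=\row(w,u)\qquad\text{and}\qquad b(\lambda)+z'=\col(w,u).
\end{equation}
These form a $1/q$ fraction of $X_\ell$ and of $Y_\ell$.

Let the number of blocks be $T|\Sigma|$. A block meets one gadget for each pair $(e,j)\in E\times[\chi]$, and a gadget is met by $q^2|\Sigma|$ blocks. Thus
\begin{equation}\label{eq:count}
\text{there are }\ \frac{|E|\chi T}{q^2}\ \text{ gadgets,}\qquad\text{and}\qquad |X_\ell|\ge|Y_\ell|=\frac{q\,\nout}{h\chi}.
\end{equation}
We set $k=T(\nin+2\nout)=(1+1/K)T\nin$.

For some absolute constant $C_1$ we have $\nin+\nout\le e^KK^{C_1}$. Choose $K=\lfloor\ln M-C_1\ln\ln M\rfloor$, so that every block fits in a cache of size $M$. The objects $\cA,\cB,\Phi,\cL$ depend only on $M$, and $\Gamma$ can be enumerated in time polynomial in $p$. So the reduction takes polynomial time for fixed $M$ and $M'$.

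\medskip\noindent\emph{Step 2: Yes-instances.}
Select the blocks with $\sum_{e\in E}\kappa(g_e)=0$. In each fiber that contains a block, the selected blocks correspond to one level set of $\kappa$, that is, to a satisfying labeling. In particular, exactly $T$ blocks are selected.

Consider a gadget $(F,w)$, one of its inputs $(\sigma,i,z,a)$ and one of its outputs $(\sigma',z',b)$. Under the labeling selected in $F$, all variables of $w$ have the same projection $\lambda$. By \eqref{eq:member}, the selected block of the variable in position $(a(\lambda)+z,\,b(\lambda)+z')$ contains both nodes. Inserting and evicting the selected blocks one after another therefore serves all edges, at cost $k$.

\medskip\noindent\emph{Step 3: No-instances, from a schedule to pieces of blocks.}
Take any schedule with cache size $M'$. As in \cite{hongkung}, cut it into segments, each with $KM'$ insertions except possibly the last. For each segment, let $Z$ be the set of nodes that are in the cache at some moment of it. Then $|Z|\le N$, every edge lies inside some $Z$, and $\sum|Z|$ is at most $1+1/K$ times the number of stays. Write
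\[
\sum|Z|=\rho\,T\nin .
\]
We will prove that $\rho\ge K-O(1)$, with an absolute implied constant. The number of stays, and hence the cost, is then at least $\rho k/(1+1/K)^2\ge(K-O(1))k$, which proves the theorem. We may assume that $\rho\le K$.

For each $Z$, apply Lemma~\ref{lem:gates} to the clusters of its nodes. Let $v\in Z$, and let $g$ be the gate of its cluster.
\begin{itemize}
\item If $g$ is a block and $v\in V(g)$, put $v$ into a set $Z_g$. If $v$ lies in a gadget whose fiber is exceptional for the cluster of $v$, let $v$ \emph{mark} that gadget.
\item Otherwise, let $v$ mark every gadget that contains $v$ and whose fiber contains $g$.
\end{itemize}

Each $v\in Z$ marks at most one gadget. To see this, note first that $v$ lies in at most one gadget of any fiber, since its entry in that direction determines the test. Next, suppose that $v$ lies in gadgets of two fibers $g\Gamma_e$ and $g\Gamma_{e'}$ with $e\ne e'$. Then $v$ belongs to a block whose coordinates agree with those of $g$ outside $e$, and to a block whose coordinates agree with those of $g$ outside $e'$. So every coordinate of $g$ lies in $S$, and the coordinates of $g$ produce all entries of $v$. Thus $g$ is a block and $v\in V(g)$, and the second case does not apply.

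We call the nonempty sets $Z_g$, over all segments and counted with multiplicity, \emph{pieces}. The piece $Z_g$ \emph{belongs to} the block $g$. Let $\cP_\ell$ be the collection of pieces that belong to blocks meeting $\ell$. Let $X_\ell^*$ and $Y_\ell^*$ be the sets of inputs and of outputs that mark $\ell$ in some segment. Then
\begin{equation}\label{eq:cover}
\text{every pair $(x,y)\in X_\ell\times Y_\ell$ has $x\in X^*_\ell$, or $y\in Y^*_\ell$, or $x,y\in P$ for some $P\in\cP_\ell$.}
\end{equation}
Indeed, take a set $Z$ that contains $x$ and $y$. The fiber $F$ of $\ell$ joins their clusters. If $F$ is exceptional for one of the clusters, the corresponding node marks $\ell$. Otherwise the clusters have a common gate $g\in F$, and each of $x$ and $y$ either marks $\ell$ or lies in $Z_g$.

For a piece $P$, let $\alpha(P)$ and $\beta(P)$ be the fractions of the inputs and of the outputs of its block that it contains. The pieces of one segment are disjoint and $\nin=2K\nout$, so
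\begin{equation}\label{eq:budget}
\sum_P\alpha(P)\le\rho T,\qquad \sum_P\bigl(\alpha(P)+\beta(P)\bigr)\le2K^2T .
\end{equation}
Call $P$ \emph{heavy} if $\alpha(P)+\beta(P)\ge K^{-8}$, and \emph{light} otherwise. There are at most $2K^{10}T$ heavy pieces.

\medskip\noindent\emph{Step 4: heavy pieces rarely collide.}
Let $F$ be a fiber of direction $e$ that contains a block, and let $u$ be a variable. Put a label $s$ on the list of $(F,u)$ if some heavy piece belongs to the block $g\in F$ with $g_e=(u,s)$. There are $|E|T$ pairs $(F,u)$, and a heavy piece contributes to $|E|$ lists. So the average list has size at most $2K^{10}$, and at most a $2K^{-5}$ fraction of the lists are longer than $K^{15}$.

Every variable lies in the same number of tests. Hence at most a $2q^2K^{-5}=2/K$ fraction of the gadgets involve such a long list. Empty the long lists and apply the No-property in each fiber. At most a $\delta K^{30}=1/K$ fraction of the gadgets then have a collision. Call a gadget $(F,w)$ \emph{good} if $w$ has no collision under the original lists of $F$. At least a $1-3/K$ fraction of the gadgets are good.

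\medskip\noindent\emph{Step 5: an inequality for each good gadget.}
Let $\ell=(F,w)$ be good, with $F$ of direction $e$. For each $\lambda\in[L]$, at most one variable of $w$ has a listed label with projection $\lambda$. Call it $u_\lambda$, and choose $u_\lambda\in w$ arbitrarily if there is none.

Fix $(\sigma,i,z)$ and $(\sigma',z')$. The corresponding pairs of nodes of $\ell$ form a copy of $\cA\times\cB$. Put
\[
a^*(\lambda)=\row(w,u_\lambda)-z,\qquad b^*(\lambda)=\col(w,u_\lambda)-z'.
\]
Whenever a heavy piece in $\cP_\ell$ contains the input $(\sigma,i,z,a)$ and belongs to a block with $g_e=(u,s)$, put $\pi_{w,u}(s)$ into $\Lambda_a$. By \eqref{eq:member}, the word $a$ agrees with $a^*$ on $\Lambda_a$. Moreover, if $b$ differs from $b^*$ everywhere on $\Lambda_a$, then no heavy piece in $\cP_\ell$ contains both nodes of the pair $(a,b)$. By \eqref{eq:cover}, all such pairs are covered by the rectangles induced by the light pieces in $\cP_\ell$, by $X_\ell^*\times Y_\ell$, and by $X_\ell\times Y_\ell^*$.

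Apply Lemma~\ref{lem:words}, and average over independent uniform choices of $(\sigma,i,z)$ and $(\sigma',z')$. Since $\varphi$ is affine in each argument, we obtain
\begin{equation}\label{eq:gadget}
1-\eta\le A_\ell+B_\ell+C_\ell,
\end{equation}
where
\begin{align*}
A_\ell&=\frac1{(q-1)K}\sum_{P\in\cP_\ell\text{ heavy}}\frac{|P\cap X_\ell|}{|X_\ell|},\\
B_\ell&=\sum_{P\in\cP_\ell\text{ light}}\varphi\Bigl(\frac{|P\cap X_\ell|}{|X_\ell|},\frac{|P\cap Y_\ell|}{|Y_\ell|}\Bigr),\\
C_\ell&=12\eta+\frac1\eta\Bigl(\frac{|X^*_\ell|}{|X_\ell|}+\frac{|Y^*_\ell|}{|Y_\ell|}\Bigr).
\end{align*}
These three quantities are defined and nonnegative for all gadgets, good or not.

\medskip\noindent\emph{Step 6: light pieces are inefficient.}
Fix a piece $P$, and abbreviate $\alpha=\alpha(P)$ and $\beta=\beta(P)$. For $(e,j)\in E\times[\chi]$, let $\ell$ be the corresponding gadget met by the block of $P$, and define
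\[
\alpha_{e,j}=q\,\frac{|P\cap X_\ell|}{|X_\ell|},\qquad \beta_{e,j}=q\,\frac{|P\cap Y_\ell|}{|Y_\ell|}.
\]
For $c\in I$ and $\sigma\in\Phi_c$, consider the inputs of the block with this type and this map. Let $f_c(\sigma)$ be the fraction of them that lie in $P$, and let $\alpha_c=\avg_\sigma f_c(\sigma)$. For $e\in E_c$, the number $\alpha_{e,j}$ is the mean of $f_c$ conditioned on $\sigma(e)=j$. Define $\beta_{c'}$ for $c'\in J$ in the same way. In particular, $\avg_{e,j}\alpha_{e,j}=\avg_c\alpha_c=\alpha$, and similarly for $\beta$. Writing $e=cc'$, we have
\[
\avg_{e,j}\alpha_{e,j}\beta_{e,j}=\avg_{e}\alpha_c\beta_{c'}+\avg_{e,j}(\alpha_{e,j}-\alpha_c)(\beta_{e,j}-\beta_{c'}).
\]

Since $\alpha_c,\beta_{c'}\in[0,1]$, the singular values of $\cL$ bound the first term by $\alpha\beta+\sqrt{\alpha\beta/t}$. For the second term, the function $\sigma\mapsto\alpha_{e,\sigma(e)}-\alpha_c$ is the orthogonal projection of $f_c$ onto the space of mean-zero functions of $\sigma(e)$. By pairwise independence, these spaces are mutually orthogonal for $e\in E_c$. Bessel's inequality gives
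\[
\sum_{e\in E_c}\avg_j(\alpha_{e,j}-\alpha_c)^2\le\avg_\sigma f_c(\sigma)^2\le\alpha_c,
\]
and the same holds for the outputs. By Cauchy--Schwarz, the second term is at most $\sqrt{\alpha\beta}/t$. Therefore every light piece satisfies
\begin{equation}\label{eq:light}
\avg_{e,j}\alpha_{e,j}\beta_{e,j}\le\alpha\beta+\frac{\alpha+\beta}{\sqrt t}\le2K^{-8}(\alpha+\beta).
\end{equation}

\medskip\noindent\emph{Step 7: averaging over the gadgets.}
By \eqref{eq:count}, an average of the form $\avg_\ell\sum_{P\in\cP_\ell}$ equals $(q^2/T)\sum_P\avg_{e,j}$. Using \eqref{eq:budget} and \eqref{eq:light}, we get
\begin{align*}
\avg_\ell A_\ell&\le\frac{q}{(q-1)KT}\sum_P\alpha(P)\le\frac{q}{q-1}\cdot\frac{\rho}{K},\\
\avg_\ell B_\ell&\le\frac1T\sum_{P\text{ light}}\Bigl(3\eta q+\frac{2K^{-8}}{\eta}\Bigr)\bigl(\alpha(P)+\beta(P)\bigr)\le\frac{10}{K}.
\end{align*}
There are at most $\sum|Z|\le2K^2T\nout$ marks in total. Together with \eqref{eq:count} and $|E|=ht$, this yields
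\[
\avg_\ell C_\ell\le12\eta+\frac1\eta\cdot2K^2T\nout\cdot\frac{h\chi}{q\,\nout}\cdot\frac{q^2}{ht\chi T}
=12\eta+\frac{2K^2q}{\eta t}=O(K^{-5}).
\]
Inequality \eqref{eq:gadget} holds for at least a $1-3/K$ fraction of the gadgets. Hence
\[
(1-\eta)\Bigl(1-\frac3K\Bigr)\le\frac{q}{q-1}\cdot\frac\rho K+O\Bigl(\frac1K\Bigr),
\]
and so $\rho\ge K-O(1)$.
\end{proof}

\paragraph*{Small caches.}
Theorem~\ref{thm:main} needs $M$ to be large. For the remaining sizes we extend the reduction of \cite{sobczyk}, in which the gadgets of adjacent vertices share an input.

\begin{theorem}\label{thm:apx}
For every fixed $M\ge2$, it is NP-hard to approximate $\OPT_M$ within a factor of $1+\frac{1}{700(3M+2)}$, even on single-level DAGs with in-degree at most $M+4$ and out-degree at most $2M-2$.
\end{theorem}
\begin{proof}
Let $H$ be a graph with $n$ vertices, $m$ edges and maximum degree at most three. For each vertex $v$, create a set $O_v$ of $M-1$ outputs, and $M+1$ \emph{private} inputs adjacent to all of $O_v$. For each edge $uv$, create a \emph{shared} input adjacent to all of $O_u\cup O_v$. Call the resulting DAG $G$. Let $\lf(H)$ be the largest number of edges in a union of vertex-disjoint paths of $H$. We claim that
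\begin{equation}\label{eq:forest}
\OPT_M(G)=(3M-1)n+2m-\lf(H).
\end{equation}

For the upper bound, visit the vertices path by path. At $v$, hold $O_v$ in the cache and pass its inputs through the one remaining cell. Begin with the input shared with the previous vertex of the path, and end with the input shared with the next. The shared inputs of path edges need one stay, and the other shared inputs need two.

For the lower bound, fix a schedule. Call $v$ \emph{clean} if all outputs in $O_v$ and at least $M$ private inputs of $v$ have a single stay. Let $d$ be the number of vertices that are not clean, and let $H'$ be the subgraph formed by the edges whose shared inputs have a single stay. If $H'$ has $m'$ edges, the cost is at least $(3M-1)n+2d+2m-m'$.

Let $v$ be clean. The stays of the outputs in $O_v$ intersect pairwise. Otherwise, $M$ private inputs would meet two disjoint stays, and all of them would be in the cache at the last moment of the earlier one. So these stays have a nonempty common interval $I_v$, during which only one further node fits in the cache. By the Helly property of intervals, every input with a single stay that is adjacent to $O_v$ is present at some moment of $I_v$.

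The shared input of an edge $uv$ of $H'$ must also be present together with an output of $O_u$, and this cannot happen during $I_v$. Its stay therefore contains an endpoint of $I_v$. It cannot contain all of $I_v$, because the private inputs need the free cell. Each endpoint is contained in the stay of at most one input, so $v$ has degree at most two in $H'$.

Suppose that clean vertices form a cycle in $H'$, and let $v$ be a vertex of the cycle whose interval starts first. For one of its two cycle edges $uv$, the stay of the shared input contains the start of $I_v$ and ends inside $I_v$. This stay meets $I_u$, necessarily at a moment of $I_v$. The cache then holds $2M-1>M$ nodes, a contradiction. Now delete at most two edges of $H'$ at each vertex that is not clean, leaving it with degree at most one. What remains is a union of disjoint paths. Hence $m'-2d\le\lf(H)$, and \eqref{eq:forest} follows.

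Consider the $(1,2)$-TSP instance whose edges of weight one are the edges of $H$. Its optimum is at least $n$, and it equals $2n-\lf(H)$ or $2n-\lf(H)-1$. Karpinski and Schmied \cite[Theorem~1]{karpinski} proved that this optimum is NP-hard to approximate within any factor below $673/672$ when $H$ has maximum degree three. Since $\OPT_M(G)\le(3M+2)n$, an approximation as in the statement would, by \eqref{eq:forest}, approximate it within $1+1/700+1/n$.
\end{proof}

\paragraph*{Discussion and extensions.}
The analysis of No-instances in Theorem~\ref{thm:main} bounds the number of stays and uses no other feature of the cost. In the game of \cite{papp}, an output does not have to be loaded before its first update. However, every stay of an input still needs a load, and every stay in which an output is updated still needs a store. The schedule of Step~2 is no more expensive in that game, so Theorem~\ref{thm:main} holds there too.

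Theorem~\ref{thm:main} also implies that, when $M$ is part of the input, approximating single-level DAGs within any constant factor is NP-hard. It does not give a useful bound in terms of the number of nodes, because the exponent in the running time of the reduction grows very quickly with $M$ and $M'$. We have not tried to optimize the constants $C$ and $M_0$.

\section{Approximation algorithms}\label{sec:approximation}

The upper bound comes from treating short parts of a schedule as the sets of a Set Cover instance. Two observations give the leading constant one. Restarting the cache costs little if the parts are much longer than $M$. Also, the price of serving an edge always lies between $1/M$ and $3$, so the greedy algorithm loses only the logarithm of this range.

\begin{proposition}\label{prop:greedy}
Let $M\ge2$, and let $G$ be a single-level DAG with $n$ nodes. A pebbling strategy of cost at most $(\ln M+3)\,\OPT_M(G)$ can be found in time $n^{O(M^2)}$.
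\end{proposition}
\begin{proof}
A \emph{round} is defined like a schedule, except that it has at most $4M^2+M$ insertions and need not serve all edges. There are $n^{O(M^2)}$ rounds. As long as some edges are unserved, the algorithm appends a round that minimizes the cost per newly served edge. It then converts the schedule into a strategy as in Proposition~\ref{prop:schedule}.

Write $\OPT=\OPT_M(G)$. Cut an optimal schedule after every $4M^2$ insertions. At each cut, empty the cache and insert its contents again, at an extra cost of at most $2M$. This produces rounds that serve all edges, with total cost at most $W=(1+\frac1{2M})\OPT$. So when $r$ edges are unserved, some round costs at most $W/r$ per new edge. A single edge can also be served at cost three.

Each insertion serves fewer than $M$ new edges, so $G$ has $m\le MW$ edges. The cost of the algorithm is therefore at most
\[
\sum_{r=1}^{m}\min\Bigl(3,\frac Wr\Bigr)\le\int_0^{MW}\min\Bigl(3,\frac Wx\Bigr)\,dx=W\bigl(1+\ln(3M)\bigr).
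\]
Finally, $1+\ln3<2.1$ and $(1+\ln(3M))/(2M)<0.7$ for $M\ge2$. So the right-hand side is less than $(\ln M+3)\OPT$.
\end{proof}

For $M=2$, the ratio $\tfrac{21}{8}$ of \cite{sobczyk} is better. The purpose of Proposition~\ref{prop:greedy} is to match Theorem~\ref{thm:main} as $M$ grows.

\section{Conclusion}

Unless $\mathrm{P}=\mathrm{NP}$, the best polynomial-time approximation ratio for pebbling single-level DAGs with partial computations lies between $\ln M-O(\ln\ln M)$ and $\ln M+3$ for every sufficiently large fixed $M$. The lower bound persists when the algorithm has any larger fixed cache, and no fixed $M\ge2$ admits an approximation scheme. It remains open whether the $\ln\ln M$ term is necessary, and which ratio can be achieved in time that is polynomial in both $M$ and the size of the DAG.

\begin{thebibliography}{99}
\small
\bibitem{aggarwalvitter} A.~Aggarwal and J.~S. Vitter. The input/output complexity of sorting and related problems. \emph{Communications of the ACM}, 31(9), 1988.

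\bibitem{bohnlein} T.~B\"ohnlein, P.~A. Papp, and A.~N. Yzelman. Red-blue pebbling with multiple processors: time, communication and memory trade-offs. arXiv:2409.03898, 2024.

\bibitem{cai} J.-Y. Cai, V.~T. Chakaravarthy, R.~Kaushik, and J.~F. Naughton. On the complexity of join predicates. In \emph{PODS}, 2001.

\bibitem{chvatal} V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Mathematics of Operations Research}, 4(3), 1979.

\bibitem{demaineliu} E.~D. Demaine and Q.~C. Liu. Red-blue pebble game: complexity of computing the trade-off between cache size and memory transfers. In \emph{SPAA}, 2018.

\bibitem{feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.

\bibitem{fhks} U.~Feige, M.~M. Halld\'orsson, G.~Kortsarz, and A.~Srinivasan. Approximating the domatic number. \emph{SIAM Journal on Computing}, 32(1), 2002.

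\bibitem{goldschmidt} O.~Goldschmidt, D.~S. Hochbaum, C.~Hurkens, and G.~Yu. Approximation algorithms for the $k$-clique covering problem. \emph{SIAM Journal on Discrete Mathematics}, 9(3), 1996.

\bibitem{green} E.~R. Green. \emph{Graph products of groups}. PhD thesis, University of Leeds, 1990.

\bibitem{hongkung} J.-W. Hong and H.~T. Kung. I/O complexity: the red-blue pebble game. In \emph{STOC}, 1981.

\bibitem{karpinski} M.~Karpinski and R.~Schmied. Approximation hardness of graphic TSP on cubic graphs. \emph{RAIRO Operations Research}, 49(4), 2015. Theorem numbering as in arXiv:1304.6800.

\bibitem{lund} C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{Journal of the ACM}, 41(5), 1994.

\bibitem{magnus} W.~Magnus. Beziehungen zwischen Gruppen und Idealen in einem speziellen Ring. \emph{Mathematische Annalen}, 111, 1935.

\bibitem{merrett} T.~H. Merrett, Y.~Kambayashi, and H.~Yasuura. Scheduling of page-fetches in join operations. In \emph{VLDB}, 1981.

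\bibitem{moshkovitz} D.~Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. \emph{Theory of Computing}, 11, 2015.

\bibitem{otto} M.~Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. \emph{Journal of the ACM}, 59(1), 2012.

\bibitem{papp} P.~A. Papp, A.~Sobczyk, and A.~N. Yzelman. The impact of partial computations on the red-blue pebble game. In \emph{SPAA}, 2025. arXiv:2506.10854.

\bibitem{pappwattenhofer} P.~A. Papp and R.~Wattenhofer. On the hardness of red-blue pebble games. In \emph{SPAA}, 2020.

\bibitem{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27(3), 1998.

\bibitem{sobczyk} A.~Sobczyk. I/O complexity and pebble games with partial computations. arXiv:2410.22237, 2024.

\bibitem{trevisan} L.~Trevisan. Non-approximability results for optimization problems on bounded degree instances. In \emph{STOC}, 2001.
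\end{thebibliography}

\end{document}
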